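# Limiting KKT Multipliers of Lower-Level Problems and Recursively Regular Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which Karush–Kuhn–Tucker (KKT) multipliers of a lower-level problem survive when the upper-level variable moves. We assume the Mangasarian–Fromovitz, constant rank and strong second-order conditions. The surviving multipliers are selected by a subdivision of the cone of active gradients. This subdivision does not depend on the objective, and it is always recursively regular. Conversely, for gradients in general position, every recursively regular subdivision is produced by convex constraints whose right-hand side moves along a ray. General position cannot be omitted. As a consequence, there are convex constant rank systems in five variables whose maximal active sets are not those of any linear system.

For analytic constraints, the limiting multipliers along a parabola form a face of the multiplier polytope, found by a finite chain of linear programs. For polynomial constraints of degree at most $D$ with active gradients of rank $r$, the chain needs at most $2D^{r+1}$ levels. This bound is attained for every even $D$.

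**Keywords:** Bilevel programming problems, Non-unique multipliers, Constant rank condition, Regular subdivisions, Sensitivity analysis

**MSC Classification:** 90C31, 90C46, 52B20

## 1 Introduction

An optimistic bilevel problem has the form

$$(BOP):\quad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad x \text{ solves } LP_y,$$

with the lower-level problem

$$(LP_y):\quad \min_x\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $g$ has $q$ components. When the active gradients at a solution $x^*$ of $LP_{y^*}$ are linearly dependent, the multiplier set $M$ may be a large polytope, of which only a part is approached as $y\to y^*$. This part matters because derivative formulas for the solution function $x(\cdot)$ hold only for suitable multipliers. Its loss of continuity is also behind the artificial local solutions of the KKT reformulation of BOP found by Dempe and Dutta [2].

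For linear constraints with a moving right-hand side, the situation is classical. By the basis decomposition theorem of Walkup and Wets [3], the right-hand side cuts the cone of constraint normals into cells, and the cell containing the negative objective gradient carries the multipliers. Subdivisions obtained in this way are called *regular*; see De Loera et al. [4]. A single vector of costs then selects the multipliers for all objectives.

For nonlinear constraints, Dempe [6] and Ralph and Dempe [7] used a face $S^1$ of $M$, defined by a linear program, to compute $x'(y^*;d)$. The constant rank condition of Janin [8] makes $x(\cdot)$ piecewise smooth [7]. Its geometric consequences were studied by Lu [9], and its second-order consequences for BOP by Liu et al. [10]. Khatana and Panda [1] introduced a second linear program, with solution set $S^2$, and proved

$$V\subseteq S^2\subseteq S^1\subseteq M,$$

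where $V$ is the set of limits of multipliers along a parabola. They use $S^2$ in place of $V$, for which they have no explicit description.

The two linear programs differ in one respect. The costs of the first depend only on the constraints, whereas those of the second contain $x'(y^*;d)$. This suggests the question of this paper. *Under the constant rank condition, can one cost vector still select the limiting multipliers for all objectives? If not, which selection rules can occur?*

The first answer is negative, already for convex quadratic constraints (Example 4.1). The second is given by the *recursively regular* subdivisions, which Jaume and Rote [12] introduced in computational geometry. Under the assumptions of Section 2, we prove the following.

1. For every $y$ near $y^*$, the maximal active sets near $x^*$ form a recursively regular subdivision $\Sigma(y)$. It determines the multiplier set up to an error $O(\|y-y^*\|)$ and gives an exact formula for $V$ (Theorems 3.1 and 3.2).
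2. The sets $S^1$ and $S^2$ begin a chain that ends at $V$ when $g$ is analytic. For polynomial $g$ of degree at most $D$ and gradient rank $r$, it ends by level $2D^{r+1}$, which is sharp for even $D$ (Theorems 4.1 and 4.2).
3. For gradients in general position, every recursively regular subdivision occurs (Theorem 5.1). This converse can fail in special position (Proposition 5.1).
4. In $\mathbb R^5$, convex constant rank systems realize $2^{\Omega(q^2)}$ triangulations as their maximal active sets, whereas linear systems realize only $2^{O(q\log q)}$ of the same cell size (Corollary 5.1).

To our knowledge, the link between constant rank and recursive regularity is new. The functional dependence in Lemma 3.1 is the standard use of constant rank [8, 9]. The invariance in Theorem 4.1(3) is akin to the multiplier independence in Andreani et al. [11]. The non-regular triangulation in Example 4.1 is a standard one [4]. The counting strategy of Corollary 5.1 follows Kalai [13] and Nevo et al. [14], with the upper bound of Goodman and Pollack [15].

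Section 2 fixes the notation. Section 3 constructs the subdivision, Section 4 computes it along parabolas, and Section 5 treats the converse.

## 2 Preliminaries

### 2.1 Basic notations and assumptions

Let $x^*$ be a KKT point of $LP_{y^*}$. Inactive constraints play no local role, so we assume $g(x^*,y^*)=0$ and $q\ge1$.

- $\Lambda_q:=\{1,\dots,q\}$, and $J(\mu):=\{i:\mu_i>0\}$.
- $a_i:=\nabla_xg_i(x^*,y^*)^T$, $A:=(a_1\ \cdots\ a_q)$, $r:=\operatorname{rank}A$, and $c:=-\nabla_xf(x^*,y^*)^T$.
- $\operatorname{cone}(I)$ is the convex cone generated by $a_i$, $i\in I$.
- A *basis* is a set of $r$ indices whose vectors are independent. A *cell* is a subset of $\Lambda_q$ that contains a basis.
- The $a_i$ are in *general position* if $r=n$ and any $n$ of them are independent.
- $M:=\{\mu\ge0:A\mu=c\}$, and $M_I:=\{\mu\in M:J(\mu)\subseteq I\}$.
- $y(t):=y^*+td+t^2w$ for given $d,w\in\mathbb R^m$.

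The assumptions are those of [1].

($\mathcal H$**1**) $f$ and $g$ are $C^3$ near $(x^*,y^*)$.

($\mathcal H$**2**) There is $e\in\mathbb R^n$ with $a_i^Te>0$ for all $i$ (the Mangasarian–Fromovitz condition).

($\mathcal H$**3**) For each $\mu\in M$, the matrix $\nabla^2_{xx}(f+\mu^Tg)(x^*,y^*)$ is positive definite on $\{\xi:a_i^T\xi=0,\ i\in J(\mu)\}$.

($\mathcal H$**4**) Every subfamily of the gradients $\nabla_xg_i$ has constant rank near $(x^*,y^*)$.

($\mathcal H$**5**) $LP_y$ is convex for each $y$.

General position implies $\mathcal H4$. Assumption $\mathcal H5$ is not needed in Sections 3 and 4, but the problems constructed in Theorem 5.1 satisfy it.

### 2.2 Prerequisites

Let $S^1$ be the set of maximizers of $\sum_i\mu_i\nabla_yg_i(x^*,y^*)d$ over $M$.

**Theorem 2.1** (Kojima [5], Ralph and Dempe [7]) *Under $\mathcal H1$–$\mathcal H4$, for $y$ near $y^*$, the problem $LP_y$ has a unique KKT point $x(y)$ near $x^*$. The function $x(\cdot)$ is locally Lipschitz and directionally differentiable. Moreover, $a_i^Tx'(y^*;d)+\nabla_yg_i(x^*,y^*)d=0$ whenever $i\in J(\mu)$ for some $\mu\in S^1$.*

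Write $M(y)$ for the multiplier set of $x(y)$. By $\mathcal H2$, these sets are uniformly bounded near $y^*$. Following [1], let $V=V(d,w)$ be the set of limits of sequences $\mu^k\in M(y(t_k))$ with $t_k\downarrow0$. Let $S^2$ be the set of maximizers of $\theta^T\mu$ over $S^1$, where

$$\theta_i:=\tfrac12d_z^T\nabla^2g_i(x^*,y^*)d_z+\nabla_yg_i(x^*,y^*)w,\qquad d_z:=(x'(y^*;d),d).\tag{1}$$

**Definition 2.1** A family $\Sigma$ of cells is a *subdivision* if it has the following two properties.

- (P1) The cones $\operatorname{cone}(\sigma)$, $\sigma\in\Sigma$, cover $\operatorname{cone}(\Lambda_q)$.
- (P2) If $\sigma,\tau\in\Sigma$, $\mu,\nu\ge0$, $J(\mu)\subseteq\sigma$, $J(\nu)\subseteq\tau$ and $A\mu=A\nu$, then $J(\mu)\subseteq\tau$.

It is a *triangulation* if all its cells are bases.

The relative interior points of $\operatorname{cone}(\sigma)$ are the points $A\mu$ with $\mu\ge0$ and $J(\mu)=\sigma$. Hence (P2) implies that no cell of a subdivision contains another. It also implies that a subfamily satisfying (P1) is the whole subdivision. Put

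$$M[\Sigma]:=\bigcup_{\sigma\in\Sigma}M_\sigma .$$

By (P1) and (P2), this set is a nonempty face of $M$. It equals $M_\sigma$ for every $\sigma\in\Sigma$ with $c\in\operatorname{cone}(\sigma)$.

For a cell $\sigma$ and *heights* $\omega\in\mathbb R^\sigma$, let $R(\sigma,\omega)$ be the family of cells that occur as active sets of the polyhedron

$$\{\xi:\ a_i^T\xi\le\omega_i,\ i\in\sigma\}.$$

This polyhedron is nonempty by $\mathcal H2$. Linear programming duality shows that the cones of $R(\sigma,\omega)$ cover $\operatorname{cone}(\sigma)$, and that

$$\operatorname*{argmin}_{\mu\in M_\sigma}\ \sum_{i\in\sigma}\omega_i\mu_i=M_\tau\qquad\text{if }\tau\in R(\sigma,\omega)\text{ and }c\in\operatorname{cone}(\tau).\tag{2}$$

Adding a vector $(a_i^T\zeta)_{i\in\sigma}$ to $\omega$ does not change $R(\sigma,\omega)$. If $\omega$ is not of this form, all cells of $R(\sigma,\omega)$ are proper subsets of $\sigma$. The subdivisions $R(\Lambda_q,\omega)$ are called *regular*.

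**Definition 2.2** (cf. Jaume and Rote [12]) A *refinement tree* is a finite rooted tree of cells in which every non-leaf node $\sigma$ has heights $\omega^\sigma$, and its children are the cells of $R(\sigma,\omega^\sigma)$. Unless stated otherwise, the root is $\Lambda_q$. A subdivision is *recursively regular* if it is the set of leaves of a refinement tree.

The leaves of a refinement tree always satisfy (P1).

## 3 Existence of a subdivision that selects the multipliers

Up to and including Theorem 3.1, we use only $g\in C^1$, $\mathcal H2$ and $\mathcal H4$.

**Lemma 3.1** *Let the vectors $a_j$, $j\in I$, be independent, and let $a_i=\sum_{j\in I}\beta_ja_j$. For every $\varepsilon>0$ there is a neighborhood $U\times N$ of $(x^*,y^*)$ such that, for $x,x'\in U$ and $y\in N$, the vector $\delta:=g(x,y)-g(x',y)$ satisfies*

$$\Big|\delta_i-\sum_{j\in I}\beta_j\delta_j\Big|\le\varepsilon\|\delta_I\|_1.$$

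*Proof* Choose a matrix $C$ such that $(u,z,y):=(g_I(x,y),C(x-x^*),y)$ are local $C^1$ coordinates, and work in a product of balls in these coordinates. By $\mathcal H4$, the gradient $\nabla_xg_i$ is a combination of $\nabla_xg_j$, $j\in I$, throughout this neighborhood. Thus $g_i$ does not depend on $z$. We obtain $g_i=\Gamma(u,y)$ with $\Gamma\in C^1$ and $\nabla_u\Gamma(0,y^*)=\beta^T$. The mean value theorem gives the estimate. □

For a basis $B$, let $x^B(y)$ be the point with $u=0$ and $z=0$ in the above coordinates for $I=B$. Define its slack vector

$$s^B(y):=-g(x^B(y),y).$$

This function is as smooth as $g$. By Lemma 3.1, every $x$ near $x^*$ with $g_B(x,y)=0$ has the same slack vector. Put

$$\Sigma(y):=\big\{\{i:s^B_i(y)=0\}\ :\ B\text{ is a basis and }s^B(y)\ge0\big\}.\tag{3}$$

The objective $f$ does not enter this definition.

**Lemma 3.2** *There are $K>0$ and a neighborhood $U\times N$ of $(x^*,y^*)$ with the following property. Let $\delta$ be as in Lemma 3.1, let $\mu,\nu\ge0$ satisfy $A\mu=A\nu$, and let $\eta\ge0$. If $\delta_i\ge-\eta$ on $J(\mu)$ and $\delta_i\le\eta$ on $J(\nu)$, then $|\delta_i|\le K\eta$ on $J(\mu)\cup J(\nu)$.*

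*Proof* Consider the finitely many vectors $\kappa\in\ker A$ of minimal support with $\|\kappa\|_1=1$. Let $m_0$ be the least absolute value of their nonzero entries. By Lemma 3.1, we can choose $U\times N$ so that

$$|\kappa^T\delta|\le\tfrac{m_0}2\|\delta_I\|_1$$

for each such $\kappa$, where $I$ is its support.

The vector $\mu-\nu$ is a positive combination of such vectors $\kappa$ whose nonzero entries have the same signs as the corresponding entries of $\mu-\nu$ (Rockafellar [18]). Each of them satisfies $\kappa_i\delta_i\ge-|\kappa_i|\eta$. Therefore

$$m_0\|\delta_I\|_1\le\sum_i|\kappa_i\delta_i|\le\kappa^T\delta+2\eta\le\tfrac{m_0}2\|\delta_I\|_1+2\eta.$$

This gives $|\delta_i|\le4\eta/m_0$ whenever $\mu_i\ne\nu_i$. Every remaining index of $J(\mu)\cup J(\nu)$ lies in both sets, so there $|\delta_i|\le\eta$. □

Taking $\eta=0$ gives the following fact. If $x,x'\in U$ are feasible for $LP_y$, with active sets $I$ and $I'$, then for $\mu,\nu\ge0$,

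$$J(\mu)\subseteq I,\quad J(\nu)\subseteq I',\quad A\mu=A\nu\quad\Longrightarrow\quad J(\mu)\cup J(\nu)\subseteq I\cap I'.\tag{4}$$

**Lemma 3.3** *Let $\sigma$ be a cell and $B_0\subseteq\sigma$ a basis. Suppose that $y_k\to y^*$, $\rho_k>0$ and $s^{B_0}_\sigma(y_k)/\rho_k\to\omega$. For a basis $B\subseteq\sigma$, let $\xi^B$ solve $a_j^T\xi=\omega_j$, $j\in B$. Then*

$$s^B(y_k)=s^{B_0}(y_k)-\rho_kA^T\xi^B+o(\rho_k).$$

*Proof* Put $\delta:=s^B(y_k)-s^{B_0}(y_k)$. Since $s^B_B=0$, we have $\delta_B/\rho_k\to-\omega_B$. Write $a_i=\sum_{j\in B}\beta_ja_j$. Lemma 3.1, with $\varepsilon$ arbitrarily small, gives $\delta_i/\rho_k\to-\sum_j\beta_j\omega_j=-a_i^T\xi^B$. □

**Theorem 3.1** *Let $g\in C^1$ satisfy $\mathcal H2$ and $\mathcal H4$. For every sufficiently small neighborhood $U$ of $x^*$ and all $y$ sufficiently near $y^*$, the following statements hold.*

1. *$\Sigma(y)$ is a recursively regular subdivision.*
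2. *$\Sigma(y)$ is the family of maximal sets among the active sets of feasible points of $LP_y$ in $U$.*

*Proof* **(1).** For a cell $\sigma$, define $\Sigma_\sigma(y)$ as in (3), using only the constraints in $\sigma$. We show by induction on $|\sigma|$ that, for $y$ near $y^*$, this family is the set of leaves of a refinement tree with root $\sigma$.

Suppose that this fails along a sequence $y_k\to y^*$. Fix a basis $B_0\subseteq\sigma$, and put $\rho_k:=\|s^{B_0}_\sigma(y_k)\|$. If $\rho_k=0$ and $k$ is large, then every basis in $\sigma$ has the slack vector $s^{B_0}(y_k)$. In that case $\Sigma_\sigma(y_k)=\{\sigma\}$, which is a tree with one node.

Hence we may assume that $\rho_k>0$ and $s^{B_0}_\sigma(y_k)/\rho_k\to\omega$. The vector $\omega$ is nonzero and vanishes on $B_0$. So it is not of the form $(a_i^T\zeta)_{i\in\sigma}$, and all cells of $R(\sigma,\omega)$ are smaller than $\sigma$. By Lemma 3.3, for every basis $B\subseteq\sigma$,

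$$s^B_i(y_k)/\rho_k\to\omega_i-a_i^T\xi^B,\qquad i\in\sigma.$$

There are two cases.

- If $B$ lies in no cell of $R(\sigma,\omega)$, one of these limits is negative. Then $B$ contributes nothing to $\Sigma_\sigma(y_k)$ for large $k$.
- If $B\subseteq\tau\in R(\sigma,\omega)$, the limits are positive on $\sigma\setminus\tau$. Then $B$ makes the same contribution to $\Sigma_\sigma(y_k)$ as to $\Sigma_\tau(y_k)$ for large $k$.

Consequently,

$$\Sigma_\sigma(y_k)=\bigcup_{\tau\in R(\sigma,\omega)}\Sigma_\tau(y_k)$$

for large $k$. Attaching the trees supplied by the induction hypothesis gives a tree for $\Sigma_\sigma(y_k)$, a contradiction.

Thus $\Sigma(y)$ is the set of leaves of a refinement tree and satisfies (P1). Its cells are active sets of feasible points $x^B(y)$, so (4) gives (P2).

**(2).** Let $I$ be the active set of a feasible point in $U$, and let $\mu$ be the indicator vector of $I$. By (P1), $A\mu\in\operatorname{cone}(\sigma)$ for some $\sigma\in\Sigma(y)$. Then (4) gives $I\subseteq\sigma$. Each cell is itself an active set, and no cell contains another. This proves the claim. □

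**Theorem 3.2** *Suppose that $\mathcal H1$–$\mathcal H4$ hold. Then the Hausdorff distance between $M(y)$ and $M[\Sigma(y)]$ is $O(\|y-y^*\|)$. Consequently,*

$$V=\bigcup\big\{M[\Sigma]\ :\ \Sigma(y(t))=\Sigma\text{ for arbitrarily small }t>0\big\}.\tag{5}$$

*In particular, $V$ depends on the objective only through $c$.*

*Proof* Let $I$ be the active set of $x(y)$. Let $A_y$ and $c_y$ be the analogues of $A$ and $c$ at $(x(y),y)$. By Theorem 2.1, they differ from $A$ and $c$ by $O(\|y-y^*\|)$.

The multipliers are bounded, so the distance from $c$ to $\operatorname{cone}(I)$ tends to zero as $y\to y^*$. There are only finitely many such cones, and they are closed. Hence $M_I\ne\emptyset$ for $y$ near $y^*$. Choose $\sigma\in\Sigma(y)$ with $c\in\operatorname{cone}(\sigma)$. Then (4) gives

$$M_I=M_\sigma=M[\Sigma(y)].$$

It remains to compare $M_I$ with $M(y)$, which we do by a Hoffman-type argument. Let $\tilde A$ be $A$ or $A_y$, and let $\mu,\mu'\ge0$ be supported in $I$. Consider the polyhedron of vectors $\nu$ satisfying $\tilde A\nu=\tilde A(\mu'-\mu)$ whose nonzero entries have the same signs as the corresponding entries of $\mu'-\mu$.

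The vertices of this polyhedron are supported on independent columns of $\tilde A$. By $\mathcal H4$, these columns are also independent in $A$. So the vertices have norm at most $K'\|\tilde A(\mu'-\mu)\|$, with $K'$ independent of $y$.

Write $\mu'-\mu=\nu+\rho$, where $\nu$ is a convex combination of vertices and $\rho$ is a recession direction. Then $\mu'':=\mu+\nu$ lies coordinatewise between $\mu$ and $\mu'$, and

$$\tilde A\mu''=\tilde A\mu',\qquad\|\mu''-\mu\|\le K'\|\tilde A(\mu'-\mu)\|.$$

With $\tilde A=A_y$, $\mu\in M_I$ and $\mu'\in M(y)$, this gives a point of $M(y)$ within $O(\|y-y^*\|)$ of $\mu$. With $\tilde A=A$ and the two sets interchanged, it gives the reverse estimate. Formula (5) follows because there are finitely many subdivisions. □

## 4 Higher-order properties of the multiplier sets

Let $g\in C^k$. For each basis $B$, the limits

$$\lim_{t\downarrow0}s_i^B(y(t))/t^k,\qquad i\in\Lambda_q,$$

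exist in $[-\infty,\infty]$. Call $B$ *admissible at level $k$* if all of them are nonnegative. In that case, associate with $B$ the cell of indices whose limit is zero. Let $\Sigma^k$ be the family of these cells. Thus $\Sigma^0=\{\Lambda_q\}$.

For $k\ge1$ and $\sigma\in\Sigma^{k-1}$, choose a basis $B_0$ that produces $\sigma$, and put

$$\omega^\sigma:=\lim_{t\downarrow0}s^{B_0}_\sigma(y(t))/t^k.\tag{6}$$

This limit is finite, since $s^{B_0}_\sigma(y(t))$ is $C^k$ and is $o(t^{k-1})$.

**Theorem 4.1** *Suppose that $\mathcal H1$–$\mathcal H4$ hold and $g\in C^k$, where $k\ge1$.*

1. *$\Sigma^k$ is a subdivision, and $\Sigma^k=\bigcup_{\sigma\in\Sigma^{k-1}}R(\sigma,\omega^\sigma)$.*
2. *Put $M^k:=M[\Sigma^k]$. For any $\sigma\in\Sigma^{k-1}$ with $c\in\operatorname{cone}(\sigma)$,*
$$V\subseteq M^k=\operatorname*{argmin}_{\mu\in M^{k-1}}\ \sum_{i\in\sigma}\omega_i^\sigma\mu_i.$$
3. *$M^1=S^1$ and $M^2=S^2$. In particular, $S^2$ can be computed without $x'(y^*;d)$.*

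*Proof* **(1).** Let $B_0$ produce $\sigma\in\Sigma^{k-1}$, and let $B\subseteq\sigma$ be a basis. Apply Lemma 3.3 with scale $t^k$. The quotient $s^B_i(y(t))/t^k$ tends to $+\infty$ for $i\notin\sigma$, and to $\omega^\sigma_i-a_i^T\xi^B$ for $i\in\sigma$. So the bases in $\sigma$ produce exactly the cells of $R(\sigma,\omega^\sigma)$ at level $k$.

A basis admissible at level $k$ is admissible at level $k-1$ and lies in its own cell there. This proves the formula, and (P1) follows by induction. For (P2), apply Lemma 3.2 to the points $x^B(y(t))$ and $x^{B'}(y(t))$ of two admissible bases, with $\eta=o(t^k)$.

**(2).** The equality follows from (1) and (2) of Section 2.2, since $M^{k-1}=M_\sigma$. For the inclusion, suppose that a basis $B$ produces the same cell $\tau$ of $\Sigma(y(t_j))$ along a sequence $t_j\downarrow0$. Then $B$ is admissible at level $k$, and its cell at that level contains $\tau$. Now apply (5).

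**(3).** At the first level, $\omega_i=-a_i^T\zeta-\nabla_yg_i(x^*,y^*)d$, where $\zeta$ is the derivative of $x^{B_0}(y(t))$ at $0$. Since $\sum_i\mu_ia_i^T\zeta=c^T\zeta$ is constant on $M$, we get $M^1=S^1$.

Let $I$ be the union of the supports of the points of $S^1$. Choose $\sigma\in\Sigma^1$ with $c\in\operatorname{cone}(\sigma)$, so that $I\subseteq\sigma$. By Theorem 2.1, (1) and (6), for $i\in I$,

$$g_i\big(x^*+tx'(y^*;d),y(t)\big)-g_i\big(x^{B_0}(y(t)),y(t)\big)=t^2(\theta_i+\omega^\sigma_i)+o(t^2).$$

Apply Lemma 3.1 with a maximal independent subset of $I$. It shows that the numbers $\theta_i+\omega_i^\sigma$ satisfy every linear relation among the $a_i$, $i\in I$. Hence they equal $a_i^T\zeta'$ for some $\zeta'$. Thus $\sum_{i\in I}(\theta_i+\omega_i^\sigma)\mu_i=c^T\zeta'$ is constant on $S^1$, and $M^2=S^2$. □

**Theorem 4.2** *Suppose that $\mathcal H1$–$\mathcal H4$ hold.*

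1. *If $g$ is analytic, then $\Sigma(y(t))=\Sigma^k$ and $V=M^k$ for all large $k$ and all small $t>0$.*
2. *If the $g_i$ are polynomials in $(x,y)$ of degree at most $D$, then $V=M^k$ for all $k\ge2D^{r+1}$.*
3. *For every $n\ge1$ and every even $D\ge2$, there is such a polynomial problem with $r=n$, satisfying $\mathcal H1$–$\mathcal H5$, for which $M^k=M\ne V$ whenever $k<2D^{n+1}$.*

*Proof* **(1).** Let $k_0$ be the largest order of vanishing among the analytic functions $s_i^B(y(t))$ that are not identically zero, with $k_0=0$ if there are none. For $k\ge k_0$, the limits defining $\Sigma^k$ have the signs that these functions take for small $t>0$. The claim follows from (3) and (5).

**(2).** Fix $B$ and $i$ with $s_i^B(y(t))\not\equiv0$. Restrict $x$ to the $r$-dimensional affine space $C(x-x^*)=0$ used to define $x^B$, and substitute $y=y^*+td+t'w$. The system

$$g_B=0,\qquad t'=t^2,\qquad g_i=0$$

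consists of $r+2$ equations in $r+2$ unknowns. Its first $r+1$ equations are regular at the reference point and define a smooth complex curve parametrized by $t$. Hence the reference point is an isolated solution, and its multiplicity is the order of $s_i^B(y(t))$.

By Bézout's inequality [17, Section 12.3], the multiplicity of an isolated solution is at most the product of the degrees. Therefore $k_0\le2D^{r+1}$.

**(3).** Take $(x^*,y^*)=(0,0)$, $y(t)=(t,t^2)$, $f=\frac12\|x\|^2-\sum_jx_j$, and

$$g_1=x_1+y_2^D,\qquad g_j=x_j+x_{j-1}^D\quad(2\le j\le n),\qquad g_{n+1}=\sum_{j=1}^ng_j+x_n^D.$$

The constraints are convex and the objective is strongly convex. The gradients $e_1,\dots,e_n,\sum_je_j$ are in general position and satisfy $\mathcal H2$. So $\mathcal H1$–$\mathcal H5$ hold, and

$$M=\{(\alpha,\dots,\alpha,1-\alpha):0\le\alpha\le1\}.$$

For $B_0=\{1,\dots,n\}$ we find $x^{B_0}_j=-t^{2D^j}$ and $s^{B_0}_{n+1}=-t^{2D^{n+1}}$. Thus all heights vanish below level $2D^{n+1}$. At that level they equal $(0,\dots,0,-1)$, which selects $\alpha=0$. □

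**Remark 4.1** Analyticity cannot be replaced by $C^\infty$ smoothness. Let $f=x^2/2-x$ and $g_i=x-\varphi_i(y)$, where

$$\varphi_1=-\varphi_2=e^{-1/y^2}\sin(1/y),\qquad\varphi_3=-\tfrac12e^{-1/y^2}.$$

Along $y(t)=t$, every $M^k$ is the unit simplex in $\mathbb R^3$. By (5), $V$ is the union of the two edges through $(0,0,1)$.

The next example shows that regularity can be lost at the second level.

**Example 4.1** Take $(x^*,y^*)=(0,0)$, $y(t)=t$, $f=\frac12\|x\|^2-c^Tx$, and the constraints

$$\begin{aligned}
&(1)\ \ 4x_1+x_3^2\le4y, &&(4)\ \ 2x_1+x_2+x_3\le0,\\
&(2)\ \ 4x_2+x_1^2\le4y, &&(5)\ \ x_1+2x_2+x_3\le0,\\
&(3)\ \ 4x_3+x_2^2\le4y, &&(6)\ \ x_1+x_2+2x_3\le0.
\end{aligned}$$

The gradients are in general position, and $\mathcal H1$–$\mathcal H5$ hold for every $c\ge0$. The first heights are $(4,4,4,0,0,0)$, which give

$$\Sigma^1=\{456,\ 1245,\ 2356,\ 1346\}.$$

The cell $1245$ belongs to the vertex $(1,1,-3)$. Up to a linear function, its second heights are $(-9,-1,0,0)$.

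For $c=(8,8,4)$, the set $S^1$ is the segment joining $e_1+4e_5$ and $e_2+4e_4$. The second heights select the first endpoint. Cyclic symmetry gives the following table.

| $c$ | $V=S^2$ | rejected endpoint of $S^1$ |
|---|---|---|
| $(8,8,4)$ | $e_1+4e_5$ | $e_2+4e_4$ |
| $(4,8,8)$ | $e_2+4e_6$ | $e_3+4e_5$ |
| $(8,4,8)$ | $e_3+4e_4$ | $e_1+4e_6$ |

The three selected multipliers have the same sum as the three rejected ones. Hence no cost vector can strictly prefer the selected multiplier in all three rows. By (2), the triangulation

$$\Sigma(y)=\{456,\ 125,\ 145,\ 236,\ 256,\ 134,\ 346\},\qquad y>0\text{ small},\tag{7}$$

is not regular.

## 5 Subdivisions realized by lower-level problems

We now prove the converse of Theorem 3.1 for gradients in general position. The construction places the vertices of different cells on different curves, and uses interpolation to give each cell its own heights.

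**Theorem 5.1** *Let $a_1,\dots,a_q\in\mathbb R^n$ be in general position and satisfy $\mathcal H2$. Let $\Sigma$ be the set of leaves of a refinement tree. Then there are $\omega\in\mathbb R^q$ and strongly convex $C^\infty$ functions $h_i:\mathbb R^n\to\mathbb R$, rational near $0$, with $h_i(0)=0$ and $\nabla h_i(0)^T=a_i$, such that the system*

$$h(x)\le y\,\omega,\qquad y\in\mathbb R,$$

*has $\Sigma(y)=\Sigma$ for all small $y>0$.*

*For every $c\in\operatorname{cone}(\Lambda_q)$, the problem with objective $\frac12\|x\|^2-c^Tx$ satisfies $\mathcal H1$–$\mathcal H5$, and $V(1,0)=M[\Sigma]$.*

*Proof* If $\Sigma$ is regular, take $h_i=a_i^Tx$ and the corresponding heights, and go to Step 4. This covers a tree with one node. It also covers $n=1$, where $\Sigma$ consists of a single cell. So assume that $n\ge2$ and the root has children.

**Step 1: Choice of coordinates.** Each child $\tau$ of a node $\sigma$ is the active set of a unique vertex $v_\tau$. Thus $a_i^Tv_\tau=\omega_i^\sigma$ on $\tau$, and $a_i^Tv_\tau<\omega^\sigma_i$ on $\sigma\setminus\tau$. Siblings have different vertices.

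Choose a surjective linear map $\pi=(\ell,\ell'):\mathbb R^n\to\mathbb R^2$ with $\pi(v_\tau-v_{\tau'})\ne0$ for all pairs of siblings. Adding $A^T\zeta$ to the heights of the root translates the vertices of its children by $\zeta$. It leaves all sibling differences unchanged. Choose $\zeta$ so that

$$\ell(v_{\sigma_1})>0,\qquad\det\big(\pi v_{\sigma_1},\ \pi(v_\tau-v_{\tau'})\big)\ne0\tag{8}$$

for all children $\sigma_1$ of the root and all pairs of siblings $\tau\ne\tau'$. Let $\omega$ be the resulting heights of the root. Extend every other $\omega^\sigma$ by zero to $\Lambda_q$.

**Step 2: One curve for each leaf.** Let $L$ be the number of leaves. Put $N_0:=1$ and $N_j:=L^2N_{j-1}+2$. For a leaf $\lambda$ with path $\sigma_0,\sigma_1,\dots,\sigma_p=\lambda$ from the root, define the polynomials

$$u_\lambda(s):=\sum_{j=1}^{p-1}s^{N_j}v_{\sigma_{j+1}},\qquad T_\lambda(s):=\frac{s-\ell(u_\lambda(s))}{\ell(v_{\sigma_1})},\qquad\gamma_\lambda:=T_\lambda v_{\sigma_1}+u_\lambda.$$

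Then $\ell(\gamma_\lambda(s))=s$. Put $z_\lambda:=\ell'(\gamma_\lambda)$.

We claim that $z_\lambda-z_{\lambda'}$ has order exactly $N_j$ at $s=0$ when the last common ancestor of $\lambda$ and $\lambda'$ has depth $j$. For $j=0$, this follows from (8) and

$$z_\lambda=s\,\ell'(v_{\sigma_1})/\ell(v_{\sigma_1})+O(s^2).$$

For $j\ge1$, it follows from (8) and the identity

$$z_\lambda-z_{\lambda'}=\det\big(\pi v_{\sigma_1},\ \pi(u_\lambda-u_{\lambda'})\big)/\ell(v_{\sigma_1}).$$

**Step 3: Interpolation.** Let $\sigma$ be a non-leaf node of depth $j\ge1$. Let $P(z,s)$ be the product of the factors $z-z_\lambda(s)$ over the leaves below $\sigma$. Let $Q(z,s)$ be the corresponding product over the other leaves. Their resultant $\rho(s)$ with respect to $z$ satisfies

$$\rho=E_1P+E_2Q$$

for some polynomials $E_1,E_2\in\mathbb R[z,s]$. If there are no other leaves, take $Q=\rho=E_2=1$ and $E_1=0$.

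The resultant is the product of the differences $z_\lambda-z_{\lambda'}$ between the two groups. By Step 2, its order is at most $L^2N_{j-1}$. Therefore

$$W_\sigma(x):=\frac{s^{N_j}}{\rho(s)}E_2(z,s)Q(z,s),\qquad s=\ell(x),\quad z=\ell'(x),$$

is rational, analytic near $0$, and $O(\|x\|^2)$. On $\gamma_\lambda(s)$, it equals $s^{N_j}$ if $\lambda$ is below $\sigma$, and $0$ otherwise. Define

$$h_i(x):=a_i^Tx-\sum_\sigma\omega_i^\sigma W_\sigma(x),$$

where the sum runs over all non-leaf nodes other than the root.

At $x=\gamma_\lambda(s)$ and $y=T_\lambda(s)$ we obtain

$$h_i(x)-y\omega_i=T_\lambda(s)\big(a_i^Tv_{\sigma_1}-\omega_i\big)+\sum_{j=1}^{p-1}s^{N_j}\big(a_i^Tv_{\sigma_{j+1}}-\omega_i^{\sigma_j}\big).$$

If $i\in\lambda$, every bracket vanishes. If $i\notin\lambda$, the first nonzero bracket belongs to the last node of the path that contains $i$, and it is negative. Hence, for small $s>0$, the point $\gamma_\lambda(s)$ is feasible and has active set $\lambda$.

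Since $T_\lambda(0)=0$ and $T_\lambda'(0)>0$, every small $y>0$ is reached in this way. Thus $\Sigma\subseteq\Sigma(y)$. General position gives $\mathcal H4$, so $\Sigma(y)$ is a subdivision by Theorem 3.1. As $\Sigma$ satisfies (P1), the two families are equal.

**Step 4: Convexity.** Take $e$ from $\mathcal H2$, and compose each $h_i$ with the local diffeomorphism $x\mapsto x+K\|x\|^2e$. This preserves the gradients at $0$ and the family $\Sigma(y)$. It adds $2K(a_i^Te)I$ to the Hessian at $0$, which is therefore positive definite for large $K$.

Let $H_i$ be the second-order Taylor polynomial of the new $h_i$. Let $\chi$ be a smooth cutoff function equal to one near $0$. Replace $h_i$ by

$$H_i+\chi(x/\varepsilon)(h_i-H_i).$$

Its Hessian differs from $\nabla^2H_i$ by $O(\varepsilon)$ on all of $\mathbb R^n$. For small $\varepsilon$, this function is strongly convex and agrees with $h_i$ near $0$. The last assertion now follows from (5). □

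Together with Theorem 3.1, this is a classification. For gradients in general position, the subdivisions that occur as $\Sigma(y)$ with $y$ arbitrarily near $y^*$ are exactly the recursively regular ones.

The non-regular triangulation (7) could conceivably be explained by a linear system with different normals. The next result shows that this explanation fails in general.

**Corollary 5.1** *For even $q\to\infty$, there are $2^{(1+o(1))q^2/128}$ distinct triangulations of one configuration of $q$ vectors in $\mathbb R^5$, each realized as in Theorem 5.1. At most $2^{O(q\log q)}$ of them are the family of maximal active sets of a system of linear inequalities, in any dimension and with any normals.*

*Proof* Let $q=2p$, and label the constraints by the half-integers $s$ with $|s|<p$. Put

$$a_s:=(1,s,s^2,s^3,s^4)^T,\qquad\omega_s:=s^6.$$

The vectors are in general position and satisfy $\mathcal H2$. The slack $\omega_s-a_s^T\xi$ is a monic polynomial in $s$ of degree six. So every cell of $R(\Lambda_q,\omega)$ has five or six elements.

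Take even integers $2\le j_1<j_2\le(p-1)/2$, and put $j_3:=-j_1-j_2$. The polynomial

$$\prod_{l=1}^3\Big((s-j_l)^2-\tfrac14\Big)$$

has no $s^5$ term, so it equals $\omega_s-a_s^T\xi$ for some $\xi$. It is nonnegative at all labels and vanishes at exactly six of them. This gives

$$\binom{\lfloor(p-1)/4\rfloor}{2}=(1+o(1))\frac{q^2}{128}$$

distinct cells with six elements.

A six-element cell $\sigma$ has one linear dependence $\kappa$, whose entries are nonzero and of both signs. Heights $\omega'$ with $\kappa^T\omega'>0$ divide it into the bases $\sigma\setminus\{i\}$ with $\kappa_i>0$. Heights with $\kappa^T\omega'<0$ give the bases with $\kappa_i<0$.

Choose between these two refinements independently in the cells just counted, and fix one choice in every other six-element cell. A basis lies in at most one cell of $R(\Lambda_q,\omega)$, so different choices give different sets of leaves. Theorem 5.1 realizes all of them.

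Now consider a feasible linear system whose maximal active sets have five elements. Its matrix has some rank $r'\le5$. After factoring out the kernel, we may take its variable in $\mathbb R^{r'}$. The maximal active sets are determined by the signs of the $r'\times r'$ minors of the matrix and the $(r'+1)\times(r'+1)$ minors of the augmented matrix. These are $O(q^6)$ polynomials of degree at most six in at most $6q$ variables.

By [16, Theorem 6.2.1], $N$ polynomials of degree at most $\Delta$ in $\nu$ variables, with $N\ge\nu\ge2$, have at most $(50\Delta N/\nu)^\nu$ sign patterns. This gives the bound $2^{O(q\log q)}$. □

In special position, $\mathcal H4$ imposes differential equations on the constraints. These can force the system to be linear in suitable coordinates, by an argument of the kind used in web geometry [19].

**Proposition 5.1** *Adjoin to the six gradients of Example 4.1 the vectors*

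$$a_7=(1,1,1)^T,\quad a_8=(0,1,1)^T,\quad a_9=(1,0,1)^T,\quad a_{10}=(1,1,0)^T.$$

*If $g\in C^3$ has these ten gradients and satisfies $\mathcal H4$, then $\Sigma(y)$ is regular for all $y$ near $y^*$. The triangulation (7) is recursively regular for this configuration, but it does not occur.*

*Proof* Write $\nabla_xg_7=\sum_{j=1}^3t_j\nabla_xg_j$. Let $T(x,y)$ be the $C^2$ matrix with columns $t_j\nabla_xg_j^T$, so that $T(x^*,y^*)=I$. Then $\nabla_xg_i^T$ is a positive multiple of $Ta_i$ for $i=1,2,3,7$.

Each remaining vector spans the intersection of two planes generated by vectors already treated. For instance,

$$a_{10}\in\operatorname{span}(a_1,a_2)\cap\operatorname{span}(a_3,a_7),\qquad a_4\in\operatorname{span}(a_1,a_7)\cap\operatorname{span}(a_9,a_{10}),$$

and the other cases follow by symmetry. By $\mathcal H4$, these dependences persist. Hence $\nabla_xg_i^T$ is a positive multiple of $Ta_i$ for every $i$.

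Fix $y$, and regard the columns of $T$ as one-forms $\vartheta_1,\vartheta_2,\vartheta_3$ in $x$. Each form $a_i^T\vartheta$ is a multiple of $dg_i$, so

$$(a_i^T\vartheta)\wedge(a_i^Td\vartheta)=0.$$

The left side is a quadratic expression in $a_i$. It vanishes at all $e_j$ and all $e_j+e_l$, and therefore vanishes identically.

Consequently, the matrix expressing $d\vartheta_1,d\vartheta_2,d\vartheta_3$ in the basis $\vartheta_2\wedge\vartheta_3$, $\vartheta_3\wedge\vartheta_1$, $\vartheta_1\wedge\vartheta_2$ is skew-symmetric. This means that $d\vartheta_j=\alpha\wedge\vartheta_j$ for a single $C^1$ form $\alpha$. Differentiating gives $d\alpha\wedge\vartheta_j=0$ for all $j$, so $d\alpha=0$.

On a ball around $x^*$, write $\alpha=du$ with $u(x^*)=0$. The forms $e^{-u}\vartheta_j$ are closed, so they equal $dX_j$ with $X(x^*)=0$. The map $X$ and its $x$-derivative are continuous in $(x,y)$, and this derivative is $I$ at the reference point. Thus, for $y$ near $y^*$, the map $X$ gives coordinates on a fixed ball.

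In these coordinates, $g_i$ is a strictly increasing function of $a_i^TX$. It vanishes at a value $\omega_i(y)$ that tends to zero as $y\to y^*$. Hence $\Sigma(y)=R(\Lambda_{10},\omega(y))$.

Finally, giving the four new vectors large heights at the root shows that (7) is still recursively regular. The table in Example 4.1 shows that it is still not regular. □

## 6 Conclusion

Under $\mathcal H1$–$\mathcal H4$, the limiting multipliers of a lower-level problem are selected by recursively regular subdivisions that depend only on the constraints. This gives an exact description of $V$, places $S^1$ and $S^2$ at the start of a chain of linear programs, and yields a sharp bound on the length of that chain for polynomial constraints of even degree. It also shows that constant rank systems can have active set structures that no linear system has.

The classification is complete for gradients in general position. In special position, recursive regularity is necessary but not always sufficient, and we have not determined exactly which subdivisions occur. Proposition 5.1 suggests that the answer depends on how rigidly the linear dependences determine the gradients.

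## References

[1] Khatana, B., Panda, G.: Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives. Preprint (2026)

[2] Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Mathematical Programming **131**, 37–48 (2012)

[3] Walkup, D.W., Wets, R.J.-B.: Lifting projections of convex polyhedra. Pacific Journal of Mathematics **28**, 465–475 (1969)

[4] De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)

[5] Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)

[6] Dempe, S.: Directional differentiability of optimal solutions under Slater's condition. Mathematical Programming **59**, 49–69 (1993)

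[7] Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Mathematical Programming **70**, 159–172 (1995)

[8] Janin, R.: Directional derivative of the marginal function in nonlinear programming. Mathematical Programming Studies **21**, 110–126 (1984)

[9] Lu, S.: Implications of the constant rank constraint qualification. Mathematical Programming **126**, 365–392 (2011)

[10] Liu, X., Xu, M., Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. arXiv:2511.02439 (2025)

[11] Andreani, R., Echagüe, C.E., Schuverdt, M.L.: Constant-rank condition and second-order constraint qualification. Journal of Optimization Theory and Applications **146**, 255–266 (2010)

[12] Jaume, R., Rote, G.: Recursively-regular subdivisions and applications. Journal of Computational Geometry **7**, 185–220 (2016)

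[13] Kalai, G.: Many triangulated spheres. Discrete & Computational Geometry **3**, 1–14 (1988)

[14] Nevo, E., Santos, F., Wilson, S.: Many triangulated odd-dimensional spheres. Mathematische Annalen **364**, 737–762 (2016)

[15] Goodman, J.E., Pollack, R.: There are asymptotically far fewer polytopes than we thought. Bulletin of the American Mathematical Society **14**, 127–129 (1986)

[16] Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)

[17] Fulton, W.: Intersection Theory, 2nd edn. Springer, Berlin (1998)

[18] Rockafellar, R.T.: The elementary vectors of a subspace of $\mathbb R^N$. In: Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press, Chapel Hill (1969)

[19] Blaschke, W., Bol, G.: Geometrie der Gewebe. Springer, Berlin (1938)
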